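# Gaussian Processes with Input Location Error: Inconsistent Pseudo-Likelihood and the Failure of Plug-in Kriging on a Fixed Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary Gaussian process observed at noisy inputs, without output noise, as the design fills a bounded domain. We show that the maximum pseudo-likelihood estimator over a compact parameter space is inconsistent whenever the induced nugget can move in both directions from its true value. For normal input noise with estimated variance, the error carries over to Kriging adjusting for location error, which is consistent under the true parameters. With a Gaussian correlation function, we compute the random limit of the estimator. When this limit is interior to the parameter space, the plug-in predictor converges to an almost surely wrong value. With a Matérn correlation function, its mean squared prediction error diverges as $\exp\{\Theta(\log n/\log\log n)\}$ if the parameter box allows the noise variance to be overestimated. Finally, for a known noise distribution and a misspecified correlation function, we find the sharp inflation factor of the limiting error. This disproves a conjecture of Wang, Yue, Haaland and Wu.

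## 1 Introduction

In many experiments the input actually delivered differs from the input requested. When the response is modeled by a Gaussian process, the best linear predictor at an exact location is Kriging adjusting for location error (KALE), due to Cressie and Kornak (2003). Its counterpart for a noisy target location is called KALEN. The exact likelihood is a high-dimensional integral. Cressie and Kornak therefore estimate the parameters by a *pseudo-likelihood*, the Gaussian likelihood with the correct first two moments. Cervone and Pillai (2015) showed that its score is unbiased.

Wang, Yue, Haaland and Wu (2020), abbreviated WYHW, studied these predictors on a fixed domain. Their Theorem 4.1 bounds the limiting mean squared prediction error (MSPE) of KALE with fitted parameters, and they conclude that estimation has little effect on the theory. Three questions remain.

1. Is the pseudo-likelihood estimator consistent? WYHW point out that this has not been established.
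2. Their bound for KALE assumes that the fitted noise density is exactly right, while their numerical work estimates it. Can this assumption be dropped?
3. The bound contains a factor $A_1A_2$ that measures the misspecification of the correlation function. They conjecture that it is unnecessary. Is it?

In this paper, we answer all three questions negatively. The first two answers have a common cause. Input error produces a nugget, which the model ties to the other parameters through an average over all sample paths. The data reveal the nugget of one path, and the pseudo-likelihood distorts the parameters to match it. KALE then deconvolves by the wrong amount. For the third question, we show that $\kappa=A_1A_2$ can be replaced by $(\kappa+1)^2/(4\kappa)$ and by nothing smaller.

The behavior under output noise is different. There the nugget is estimated consistently (Chen et al., 2000; Tang et al., 2021), and Qaqish et al. (2026) develop the fixed-domain theory of maximum likelihood for the Gaussian correlation function. One step in the proof of our Theorem 3.2 is a counterpart of their theory for our non-Gaussian data. The failure also differs from that in Zhang (2004), where no consistent estimator exists, because we exhibit a consistent estimator of the normal noise variance. Bachoc et al. (2019) found fixed-domain inconsistency for pairwise likelihoods with exact inputs. Recent work on KALE (Rahman and Taskin, 2026) keeps the parameters fixed.

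Three earlier ideas enter our proofs. Deconvolution of normal input error from a bounded design by analytic continuation is due to Meister (2010). The Kantorovich upper bound for a projection in the wrong inner product is due to Cleveland (1971); what is new here is that input error makes it sharp in the infill limit. Our example uses a simple case of the germ fields of Levinson and McKean (1964).

Section 2 sets up the model. Section 3 treats the estimator, Section 4 the plug-in predictors, and Section 5 the inflation factor. Section 6 concludes. All proofs are in the Appendix.

## 2 Kriging and Pseudo-Likelihood with Input Location Error

In this section, we define the predictors and the estimator, and introduce the random variable that governs their limits.

### 2.1 The Model and the Predictors

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $f$ be a mean zero stationary Gaussian process on $\mathbb R^d$ with continuous paths and covariance
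$$\sigma_0^2\Psi(z)=\int e^{iz\cdot t}S_0(t)\,dt,\qquad S_0>0.$$
On a design $X=\{x_1,\dots,x_n\}\subset\Omega$ we observe $Y=(y_j)$, where $y_j=f(x_j+\epsilon_j)$. The $\epsilon_j$ are i.i.d., independent of $f$, with density $p$ and characteristic function $b_0$. The target is $f(x)$ at a fixed $x\in\Omega$.

A working model is a pair $(S_\vartheta,b_\vartheta)$ of the same kind, indexed by $\vartheta\in\Theta$. The subscript $0$ refers to the true parameter. For $w\in\mathbb R^n$, write
$$W(t)=\sum_jw_je^{i(x_j-x)\cdot t}.$$
The working covariance matrix of $Y$ is $K_\vartheta=G_\vartheta+a_\vartheta I$, where
$$w^TG_\vartheta w=\int|W|^2|b_\vartheta|^2S_\vartheta,\qquad a_\vartheta=\int(1-|b_\vartheta|^2)S_\vartheta>0 .$$
We call $a_\vartheta$ the *induced nugget*. The working MSPE of $w^TY$ is
$$J_\vartheta(w)=\int|1-b_\vartheta W|^2S_\vartheta+a_\vartheta|w|^2. \tag{2.1}$$
KALE is $w_\vartheta^TY$, where $w_\vartheta$ minimizes (2.1). KALEN predicts $y(x)=f(x+\epsilon)$ for a new error $\epsilon$, and its weights minimize
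$$J^N_\vartheta(w)=\int|1-W|^2|b_\vartheta|^2S_\vartheta+a_\vartheta|w|^2 .$$

The maximum pseudo-likelihood estimator $\hat\vartheta$ is any measurable minimizer over $\Theta$ of
$$F(\vartheta)=\log\det K_\vartheta+Y^TK_\vartheta^{-1}Y. \tag{2.2}$$
The plug-in KALE is $\hat f(x)=w_{\hat\vartheta}^TY$.

**Assumption 2.1.** The fill distance $h_X=\sup_{z\in\Omega}\min_j|z-x_j|$ is $O(n^{-1/d})$, and the empirical distribution of $X$ converges weakly to a probability measure $\pi$.

**Assumption 2.2.** The set $\Theta$ is compact and connected and contains $\vartheta_0$. Both $a_\vartheta$ and $G_\vartheta$ are continuous in $\vartheta$. There are $c>0$ and an even integrable $\bar S$ with $c1_{\{|t|\le c\}}\le|b_\vartheta|^2S_\vartheta\le\bar S$ for all $\vartheta\in\Theta$.

Grid designs satisfy Assumption 2.1. Several results concern the two models used in the simulations of WYHW. In both, the noise is $N(0,\tau I_d)$, so $b_\vartheta(t)=e^{-\tau|t|^2/2}$.

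* **Gaussian model.** The correlation function is $e^{-\theta|z|^2}$, and $\vartheta=(\sigma^2,\theta,\tau)$.
* **Matérn model.** The smoothness $\nu>0$ is known, $S_\vartheta(t)=c_{\nu,d}\,\sigma^2\phi^{2\nu}(4\nu\phi^2+|t|^2)^{-\nu-d/2}$, and $\vartheta=(\sigma^2,\phi,\tau)$.

In these models $\Theta\ni\vartheta_0$ is a product of three compact subintervals of $(0,\infty)$, the last being $[\tau_-,\tau_+]$. An interval is a single point if that parameter is known. Assumption 2.2 then holds. Throughout, we put
$$L=\log n/\log\log n .$$

### 2.2 The Realized Nugget

The conditional mean and variance of a response at $z$, given the path $f$, are
$$g(z)=\int f(z+e)p(e)\,de,\qquad v(z)=\int\{f(z+e)-g(z)\}^2p(e)\,de .$$
We call $V=\int v\,d\pi$ the *realized nugget*. The next lemma, proved in Appendix A, shows that it agrees with $a_0$ only on average.

**Lemma 2.1.** *The variable $V$ has mean $a_0$, has a Lebesgue density, and is unbounded above. Each of the events $\{V>a_0\}$ and $\{V<a_0\}$ has probability at least $1/60$.*

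We say that $Z_n\to Z$ *in probability on an event* $E$ if $\mathbb P(E\cap\{|Z_n-Z|>\delta\})\to0$ for every $\delta>0$.

## 3 Parameter Estimation

Let $[a_-,a_+]$ be the range of $a_\vartheta$ on $\Theta$, and let $\operatorname{cl}(s)$ be the point of this interval nearest to $s$. Our first theorem covers general correlation functions and noise densities. Its proof is in Appendix B.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, $a_{\hat\vartheta}\to\operatorname{cl}(V)$ in probability. If $a_-<a_0<a_+$, then*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P(|\hat\vartheta-\vartheta_0|\le\delta)=0 .$$

**Remark 3.1.** The condition $a_-<a_0<a_+$ holds whenever $\sigma^2$ is free to vary around $\sigma_0^2$. In the Gaussian and Matérn models it holds whenever any one of the three parameters is free to vary around its true value.

For the Gaussian model we can identify the whole limit. Define $R=1+(V-a_0)/\sigma_0^2$ and $\vartheta_*=(\sigma_*^2,\theta_*,\tau_*)\in(0,\infty)^3$ by
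$$\sigma_*^2=R\sigma_0^2,\qquad\theta_*=R^{2/d}\theta_0,\qquad\tau_*=\tau_0+\frac{1-R^{-2/d}}{4\theta_0}. \tag{3.1}$$
Let $E_\Theta$ be the event that $\vartheta_*$ is interior to $\Theta$. Its probability tends to one as $\Theta$ increases to $(0,\infty)^3$. The following theorem is proved in Appendix D.

**Theorem 3.2.** *Consider the Gaussian model under Assumption 2.1, with all three parameters estimated. Then $\hat\vartheta\to\vartheta_*$ in probability on $E_\Theta$. Almost surely, each coordinate of $\vartheta_*$ differs from its true value.*

**Example 1.** Small noise does not remove the relative error. As $\tau_0\downarrow0$, we have $V/\tau_0\to\int|\nabla f|^2d\pi$ in mean and $a_0/\tau_0\to2d\theta_0\sigma_0^2$. By (3.1),
$$\frac{\tau_*}{\tau_0}\to\frac{\int|\nabla f|^2\,d\pi}{2d\theta_0\sigma_0^2}\quad\text{in probability}.$$
If $\Omega$ is small relative to the correlation length, the right side is approximately distributed as $\chi^2_d/d$.

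The data do contain enough information to find $\tau_0$. Let $\tilde g$ be the least squares polynomial fit to $Y$ of degree $\lfloor3L\rfloor$. Let $\tilde\tau>0$ solve
$$\sum_j\ \sum_{1\le|\alpha|\le\sqrt{\log n}}\frac{\tilde\tau^{|\alpha|}}{\alpha!}\{\partial^\alpha\tilde g(x_j)\}^2=\sum_j\{y_j-\tilde g(x_j)\}^2, \tag{3.2}$$
and set $\tilde\tau=1$ if there is no unique solution. Equation (3.2) matches the nugget of the observed path. It is in the spirit of the second-moment method of Wang (2004) for parametric regression functions.

**Proposition 3.1.** *In the Gaussian and Matérn models under Assumption 2.1, $\tilde\tau\to\tau_0$ in probability.*

The proof is in Appendix G.

## 4 Prediction with Estimated Parameters

In this section, we follow the estimation error into the predictors. We begin with two benchmarks, also proved in Appendix G. The first is a bound of the kind obtained by Meister (2010).

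**Proposition 4.1.** *Consider the Gaussian or Matérn model under Assumption 2.1.*

*(i) With the true parameters, the MSPE of KALE is $O(e^{-cL})$ for some $c>0$ in the Gaussian model, and $O(L^{-\nu})$ in the Matérn model.*

*(ii) With any estimator taking values in $\Theta$, the MSPE of plug-in KALEN is $a_0+O(n^{-1+o(1)})$.*

Thus KALEN is unaffected by estimation, in agreement with WYHW. KALE behaves differently.

Let $f_\tau$ be the result of filtering $f$ with the transfer function $e^{(\tau-\tau_0)|t|^2/2}$. For $\tau<\tau_0$, it is the convolution of $f$ with the $N(0,(\tau_0-\tau)I_d)$ density. In the Gaussian model it exists for all $0<\tau<\lambda_0:=\tau_0+1/(4\theta_0)$, and
$$f_\tau(x)=\sum_{m\ge0}\frac{(\tau/2)^m}{m!}(-\Delta)^mg(x). \tag{4.1}$$
Note that $\tau_*<\lambda_0$ in (3.1). The next theorem is proved in Appendix E.

**Theorem 4.1.** *Under the conditions of Theorem 3.2, $\hat f(x)\to f_{\tau_*}(x)$ in probability on $E_\Theta$. Almost surely, $f_{\tau_*}(x)\ne f(x)$.*

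A Matérn path is too rough for $f_\tau$ to exist when $\tau>\tau_0$, and overestimating the noise makes the predictor diverge. The proof of the following theorem is in Appendix F.

**Theorem 4.2.** *Consider the Matérn model under Assumption 2.1, with $\tau_+>\tau_0$. There are constants $c,C>0$ such that the following hold.*

*(i) For all large $n$,*
$$e^{cL}\le\mathbb E\{\hat f(x)-f(x)\}^2\le e^{CL}.$$

*(ii) Suppose $\sigma^2$ and $\phi$ are known and $\tau_-<\tau_0<\tau_+$. Let $\tau_\dagger$ be the value of $\tau$ whose induced nugget is $\operatorname{cl}(V)$. Then $\hat\tau\to\tau_\dagger$ in probability.*

* *On $\{V<a_0\}$, we have $\tau_\dagger<\tau_0$ and $\hat f(x)\to f_{\tau_\dagger}(x)$ in probability. This limit almost surely differs from $f(x)$.*
* *On $\{V>a_0\}$, we have $\tau_\dagger>\tau_0$, and*
$$\mathbb P\big(V>a_0,\ |\hat f(x)-f(x)|\le e^{c(\tau_\dagger-\tau_0)L}\big)\to0 .$$

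**Remark 4.1.** Part (i) shows that no finite asymptotic bound for KALE survives in general once the noise density is estimated. Plug-in KALE is eventually worse than the constant predictor $0$. The divergence is, however, slower than any power of $n$.

**Remark 4.2.** The lower bound in (i) comes from the event $\{V>a_+\}$, which is rare when $\Theta$ is large. In (ii), the event of divergence does not depend on $[\tau_-,\tau_+]$. It has probability at least $1/60$ however small $\tau_0$ is.

## 5 Comparison Between True and Misspecified KALE

We now suppose that $p$ is known and that KALE is computed from a nonrandom spectral density $\hat S$ with
$$S_0\le A_1\hat S,\qquad\hat S\le A_2S_0,\qquad\kappa=A_1A_2. \tag{5.1}$$
The limiting bound in Theorem 4.1 of WYHW is $1.04\,\kappa\int(1-|b_0|^2)S_0$. Their Theorem 3.1, for the true correlation function, has $(1-|b_0|)^2$ in the integrand and no factor $\kappa$. With either integrand, their conjecture implies that the limiting MSPE is at most $1.04\,\sigma_0^2$.

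**Remark 5.1.** Theorem 4.1 of WYHW also lists the hypothesis $S_0\le A_1|b_0|^2\hat S$. By the Riemann–Lebesgue lemma, this cannot hold together with (5.1). Their proof of the KALE bound does not use it, so we read the bound and the conjecture under (5.1).

The following theorem is proved in Appendix H.

**Theorem 5.1.** *Let $\hat w$ be the KALE weights computed from $(\hat S,b_0)$.*

*(i) Under (5.1), for every design,*
$$J_0(\hat w)\le\frac{(\kappa+1)^2}{4\kappa}\min_wJ_0(w).$$
*If $h_X\to0$, then $\limsup J_0(\hat w)\le\frac{(\kappa+1)^2}{4\kappa}\int|1-b_0|^2S_0$.*

*(ii) For every $\kappa>1$ and $\delta>0$, there is an example with $d=1$ satisfying (5.1) in which $\int|1-b_0|^2S_0\le(1+\delta)\sigma_0^2$ and, for all designs with $h_X\to0$,*
$$\lim_{n\to\infty}J_0(\hat w)\ge\Big\{\frac{(\kappa+1)^2}{4\kappa}-\delta\Big\}\sigma_0^2 .$$
*Both correlation functions are mixtures of two exponential correlation functions. The density $p$ is continuous, with mean zero and finite variance. The target is the midpoint of the interval $\Omega$.*

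The example meets the conditions that WYHW place on the correlation functions and the noise. Since $(\kappa+1)^2/(4\kappa)>1.04$ for $\kappa\ge3/2$, the conjecture fails for all such $\kappa$. The necessary inflation grows linearly in $\kappa$.

## 6 Conclusions and Discussion

On a fixed domain, the pseudo-likelihood fits the realized nugget, which is random. This makes the estimator inconsistent. In the Gaussian and Matérn models, the error is harmless for KALEN, but it can send KALE to a wrong limit or to infinity. With a known noise distribution, the worst-case cost of a misspecified correlation function is exactly the Kantorovich constant.

Several questions remain. We have not treated increasing domains, or models with a separate output noise parameter. For the Matérn model with all three parameters free, we have not identified the limit of $\hat\vartheta$ when $a_-<V<a_+$. The noise in Theorem 5.1(ii) is asymmetric and wide relative to $\Omega$, so smaller factors may hold for special noise families.

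## Appendix

We translate coordinates so that $x=0$. Constants $c,C>0$ may change from line to line, and do not depend on $n$ or $\vartheta$. Statements involving $n$ are for large $n$. We write $|u|_A=(u^TAu)^{1/2}$, and matrix inequalities are in the positive semidefinite order.

Put $\mathbf g=(g(x_j))_j$, $\eta=Y-\mathbf g$ and $V_n=n^{-1}\sum_jv(x_j)$. Given $f$, the $\eta_j$ are independent and centered, with variances $v(x_j)$. Also $\mathbb E\eta_j^4\le C$. Hence
$$\mathbb E\eta\eta^T=a_0I,\qquad|\eta|^2/n=V_n+O_P(n^{-1/2}).$$
Let $e_t=(e^{ix_j\cdot t})_j$, so that $W(t)=w^Te_t$. The matrix *with weight* $\rho$ is $\int e_te_t^*\rho(t)\,dt$. Thus $G_\vartheta$ has weight $|b_\vartheta|^2S_\vartheta$, and $\mathbf g\sim N(0,G_0)$.

## A Proof of Lemma 2.1 and a Decoupling Lemma

The quantity $\mathbb E\sup_{z\in\Omega}f(z+e)^2$ is finite and does not depend on $e$. By dominated convergence, $g$ and $v$ are almost surely continuous on $\Omega$. Hence $V_n\to V$ almost surely. Also $\mathbb Ev(z)=\sigma_0^2-\mathbb Eg(z)^2=a_0$.

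Choose a real odd Schwartz function $k$, with Fourier transform supported in the unit ball, such that $\xi=\int fk$ has variance one. Then
$$h(z):=\mathbb Ef(z)\xi=\int e^{iz\cdot t}\psi(t)S_0(t)\,dt$$
for a bounded $\psi$ supported in the unit ball. The function $h$ is odd, nonzero, bounded and real analytic. Write $f=\xi h+f^\circ$. Then $\xi$ is independent of the $\sigma$-field $\mathcal F$ generated by $f^\circ$ and the $\epsilon_j$.

Given $\mathcal F$, both $V_n$ and $V$ are quadratic polynomials in $\xi$. The leading coefficient of $V$ is $q=\int\operatorname{Var}h(z+\epsilon)\,d\pi(z)$, and that of $V_n$ tends to $q$. We have $q>0$, because the level sets of $h$ are Lebesgue null.

The preimage of a Borel set $D$ under a quadratic with leading coefficient $q$ has measure at most $2(\operatorname{Leb}D/q)^{1/2}$. Therefore
$$\mathbb P(V_n\in D\mid\mathcal F)+\mathbb P(V\in D\mid\mathcal F)\le C(\operatorname{Leb}D)^{1/2}. \tag{A.1}$$
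So $V$ has a density. It is unbounded above because $q>0$.

The variable $V$ is the squared norm of a centered Gaussian element of $L^2(\pi\otimes p)$. Thus $Z=V-a_0$ has the form $\sum_i\gamma_i(\xi_i^2-1)$ with independent standard normal $\xi_i$, and $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By Hölder's inequality,
$$\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\mathbb EZ_\pm\le2\{\mathbb EZ^2\,\mathbb P(\pm Z>0)\}^{1/2}.$$
This gives $\mathbb P(\pm Z>0)\ge1/60$ and proves Lemma 2.1. ∎

The next lemma transfers statements about a fixed parameter to a parameter determined by the realized nugget.

**Lemma A.1.** *Let $E_n(s)$ and $E(s)$, $s>0$, be events in $\mathcal F$, jointly measurable in $s$. If $\mathbb P(E_n(s))\to0$ for almost every $s$, then $\mathbb P(E_n(V_n))\to0$. If $\mathbb P(E(s))=0$ for almost every $s$, then $\mathbb P(E(V))=0$.*

*Proof.* Fix $H>0$ and let $D_n=\{s\le H:E_n(s)\text{ occurs}\}$. Then $\mathbb E\operatorname{Leb}D_n\to0$. By (A.1) and Markov's inequality,
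$$\mathbb P(E_n(V_n))\le C(\mathbb E\operatorname{Leb}D_n)^{1/2}+a_0/H.$$
Let $n\to\infty$ and then $H\to\infty$. The second claim follows in the same way. ∎

## B Proof of Theorem 3.1

Let $\bar G$ have weight $\bar S$, and put
$$\Gamma_n=\log\det(I+\bar G/a_-),\qquad Q_n=\sup_\vartheta\mathbf g^TK_\vartheta^{-1}\mathbf g .$$
We first show that both are of smaller order than $n$.

For an orthogonal projection $\Pi$ of rank $m$, Fischer's determinant inequality gives
$$\Gamma_n\le m\log(1+Cn)+a_-^{-1}\int|(I-\Pi)e_t|^2\bar S(t)\,dt. \tag{B.1}$$
Partition $\Omega$ into finitely many cells of diameter at most $\delta$, and let $\Pi$ project onto the vectors that are constant on each cell. The integral is at most $n\int\min(2,\delta|t|)^2\bar S$. Since $\delta$ is arbitrary, $\Gamma_n=o(n)$.

Next, consider real functions $u(z)=\int e^{iz\cdot t}\chi(t)\,dt$ with $\chi$ bounded and supported in the ball of Assumption 2.2. They are dense in $C(\Omega)$, because a measure on $\Omega$ that annihilates them has an entire Fourier transform vanishing on a ball. For each such $u$, the Cauchy–Schwarz inequality gives $|\sum_jw_ju(x_j)|\le C_u|w|_{K_\vartheta}$ for all $w$ and $\vartheta$. Consequently
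$$Q_n^{1/2}\le C_u+(n/a_-)^{1/2}\sup_\Omega|g-u|,$$
and $Q_n=o(n)$ almost surely.

Let $H=I-(I+\bar G/a_-)^{-1}$. Then $0\le I-a_\vartheta K_\vartheta^{-1}\le H$ and $\mathbb E\eta^TH\eta=a_0\operatorname{tr}H\le a_0\Gamma_n$. Expanding (2.2) with $Y=\mathbf g+\eta$ gives
$$\Big|F(\vartheta)-n\log a_\vartheta-\frac{|\eta|^2}{a_\vartheta}\Big|\le\Gamma_n+\frac{\eta^TH\eta}{a_-}+Q_n+2|\eta|\Big(\frac{Q_n}{a_-}\Big)^{1/2}.$$
Hence
$$r_n:=\sup_\vartheta\Big|\frac{F(\vartheta)}n-\log a_\vartheta-\frac{V_n}{a_\vartheta}\Big|\le O_P(1)\Big\{n^{-1/2}+\frac{\Gamma_n+Q_n}n+\Big(\frac{Q_n}n\Big)^{1/2}\Big\}. \tag{B.2}$$

The function $a\mapsto\log a+V_n/a$ has derivative $(a-V_n)/a^2$. On $[a_-,a_+]$ it therefore exceeds its minimum by at least $(a-\operatorname{cl}(V_n))^2/(2a_+^2)$. It follows that
$$\{a_{\hat\vartheta}-\operatorname{cl}(V_n)\}^2\le4a_+^2r_n. \tag{B.3}$$
This proves the first claim. If $a_-<a_0<a_+$, then $\mathbb P(\operatorname{cl}(V)=a_0)=0$ by Lemma 2.1. The second claim follows from the continuity of $a_\vartheta$. ∎

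## C Two Lemmas about Normal Input Noise

In the Gaussian and Matérn models,
$$ce^{-C|t|^2}\le b_\vartheta^2S_\vartheta\le Ce^{-c|t|^2}.$$
Let $G_-$ and $G_+$ have these two bounds as weights, and let $K_-=G_-+cI\le K_\vartheta$. Write $\|U\|_\lambda^2=\int|U|^2e^{-\lambda|t|^2}dt$. All bounds below are uniform for $\lambda$ in any fixed compact subset of $(0,\infty)$.

Put $M=\lfloor3L\rfloor$. We often use that $C^L=n^{o(1)}$ and $\lfloor sL\rfloor!=n^{s+o(1)}$ for fixed $s>0$. We need the following notation.

* $\mathcal P_k$ is the space of polynomials $P=\sum_{|\alpha|\le k}c_\alpha(it)^\alpha$ with real $c_\alpha$, and $N_k=\binom{k+d}d$ is its dimension.
* $[P]^2=\sum_\alpha\alpha!\,|c_\alpha|^2$.
* $W_k\in\mathcal P_k$ is the Taylor polynomial of $W$ at $0$. Its coefficients satisfy $\alpha!\,c_\alpha=\sum_jw_jx_j^\alpha$.
* $\Pi_k$ is the orthogonal projection onto the range of $\Phi_k=(x_j^\alpha)_{j\le n,\,|\alpha|\le k}$.

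**Lemma C.1.** *Suppose Assumption 2.1 holds. Let $k\le M$, $P\in\mathcal P_k$ and $w\in\mathbb R^n$.*

*(a) $C^{-k-1}[P]^2\le\|P\|_\lambda^2\le C^{k+1}[P]^2$, and $\||t|P\|_\lambda^2\le C(k+1)\|P\|_\lambda^2$.*

*(b) With $\delta_k=nC^{k+1}/(k+1)!$,*
$$\|W-W_k\|_\lambda^2\le\delta_k|w|^2,\qquad\int|(I-\Pi_k)e_t|^2e^{-\lambda|t|^2}dt\le\delta_k .$$
*In particular, $\delta_M=n^{-2+o(1)}$.*

*(c) $\|W\|_\lambda^2+[W_M]^2\le C^L\,w^TK_-w$.*

*(d) $\Phi_k^T\Phi_k\ge nC^{-L}I$, and $\Pi_k\le C^Lk!\,n^{-1}K_-$.*

*(e) There is a vector $w[P]$ in the range of $\Pi_M$, linear in $P$, for which $W_M=P$ and $|w[P]|^2\le C^Lk!\,n^{-1}\|P\|_\lambda^2$.*

*Proof.* (a) The upper bound follows from $\|t^\alpha\|_\lambda^2\le C^{|\alpha|+1}\alpha!$ and $N_k\le C^k$. For the lower bound, expand $P$ in orthonormal polynomials. These are products of rescaled Hermite polynomials $\mathrm{He}_m/\sqrt{m!}$, and
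$$\frac{[\mathrm{He}_m]^2}{m!}=\sum_j\frac{m!}{(m-2j)!\,j!\,j!\,4^j}\le2^m.$$
The last inequality in (a) follows from the three-term recurrence.

(b) The Taylor remainder of $e_t$ has norm at most $\sqrt n\,(C|t|)^{k+1}/(k+1)!$, and its Taylor polynomial is fixed by $\Pi_k$. Now square and integrate.

(c) Let $\lambda'$ be the exponent in the weight of $G_-$. By (a) and (b), $[W_M]^2\le C^L(\|W\|_{\lambda'}^2+\delta_M|w|^2)$. The same two parts bound $\|W\|_\lambda^2$ by $C^L[W_M]^2+2\delta_M|w|^2$.

(d) Fix a cube $D\subset\Omega$, and let $Q=\sum q_\alpha z^\alpha$ have degree at most $M$. Expansion in Chebyshev polynomials gives $|q|^2\le C^M\sup_DQ^2$. By Markov's polynomial inequality, $|Q|\ge\frac12\sup_D|Q|$ on a subcube of side $cM^{-2}$. This subcube contains at least $cnM^{-2d}$ design points. Hence $|\Phi_Mq|^2\ge nC^{-L}|q|^2$, which is the first claim. Then
$$|\Pi_kw|^2\le C^Ln^{-1}|\Phi_k^Tw|^2\le C^Ln^{-1}k!\,[W_M]^2,$$
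and (c) applies.

(e) Take the minimum norm solution of $\Phi_M^Tw=(\alpha!\,c_\alpha)_{|\alpha|\le M}$, with $c_\alpha=0$ for $|\alpha|>k$. Apply (d) and (a). ∎

We record a consequence of (b). Suppose $H$ has a nonnegative weight bounded by $Ce^{-c|t|^2}$, and $K\ge cI$. On the kernel of $\Pi_M$ we have $W_M=0$, so $w^THw\le C\delta_M|w|^2$. By the min-max principle, all but $N_M$ eigenvalues of $K^{-1}H$ are at most $1/n$. Thus
$$H\le\gamma K\quad\Longrightarrow\quad\operatorname{tr}(K^{-1}H)\le\gamma N_M+1. \tag{C.1}$$

Put $Z_n=|\mathbf g|_{K_-^{-1}}+|\Pi_M\eta|$. By Lemma C.1(c) and (C.1), $\mathbb EZ_n^2\le C^L$. For every $u\in\mathbb R^n$,
$$|u^TY|\le C|u|_{K_-}Z_n+|(I-\Pi_M)u|\,|\eta|. \tag{C.2}$$
Finally, define
$$P_\tau(t)=\sum_{m\le L/4}\frac{(\tau|t|^2/2)^m}{m!}.$$

**Lemma C.2.** *In the Gaussian and Matérn models under Assumption 2.1, the following hold.*

*(a) $a_{\hat\vartheta}-\operatorname{cl}(V_n)=O_P(n^{-1/5})$.*

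*(b) $\sup_\vartheta|(I-\Pi_M)w_\vartheta|\le n^{-1+o(1)}$, and $\mathbb E\sup_\vartheta(w_\vartheta^TY)^2\le C^L$.*

*(c) The supremum of $|(w_\vartheta-w_{\vartheta'})^TY|$ over $|\vartheta-\vartheta'|\le n^{-1/6}$ tends to zero in probability.*

*(d) Uniformly on $\Theta$, $J_\vartheta(w[P_\tau])$ is at most $Ce^{-cL}$ in the Gaussian model and at most $CL^{-\nu}$ in the Matérn model. The same bounds hold for $J_\vartheta(w_\vartheta)$.*

*Proof.* (a) Taking $\bar G=G_+$ and $\Pi=\Pi_M$ in (B.1) gives $\Gamma_n\le C^L$. Also $Q_n\le Z_n^2$. Now use (B.2) and (B.3).

(b) For $w=w_\vartheta$ we have $J_\vartheta(w)+|w|_{K_\vartheta}^2=\sigma^2$, so both terms are bounded. The normal equations read
$$a_\vartheta w=\int\overline{(1-b_\vartheta W)}\,b_\vartheta\,e_t\,S_\vartheta\,dt .$$
Apply $I-\Pi_M$, the Cauchy–Schwarz inequality and Lemma C.1(b) to get the first claim. The second follows from (C.2).

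(c) Write $w'=w_{\vartheta'}$ and $u=w_\vartheta-w'$, with associated functions $W'$ and $U$. Subtracting the normal equations gives
$$|u|_{K_\vartheta}^2=\int U\,(b_\vartheta S_\vartheta-b_{\vartheta'}S_{\vartheta'})-u^T(K_\vartheta-K_{\vartheta'})w'.$$
The $\vartheta$-derivatives of $b_\vartheta S_\vartheta$ and $b_\vartheta^2S_\vartheta$ are bounded by $Ce^{-c|t|^2}$, and $a_\vartheta$ is smooth. The right side is therefore at most
$$C|\vartheta-\vartheta'|\,\big(\|U\|_c+\|U\|_c\|W'\|_c+|u||w'|\big).$$
By Lemma C.1(c), $|u|_{K_-}\le C^L|\vartheta-\vartheta'|$. Now use (C.2) and (b).

(d) The function $1-b_\vartheta P_\tau$ is the probability that a Poisson variable with mean $\tau|t|^2/2$ exceeds $L/4$. It lies in $[0,1]$, and it is at most $e^{-cL}$ when $\tau|t|^2\le L/4$.

The polynomial $P_\tau$ has degree at most $L/2$, and $\|P_\tau\|_{\tau_++1}\le C$. Hence $|w[P_\tau]|^2\le n^{-1/2+o(1)}$. With Lemma C.1(b), this yields
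$$J_\vartheta(w[P_\tau])\le2\int_{\tau|t|^2>L/4}S_\vartheta+Ce^{-cL}.$$
The stated bounds follow, and $w_\vartheta$ minimizes $J_\vartheta$. ∎

## D Proof of Theorem 3.2

In the Gaussian model, $G_\vartheta$ has weight $Be^{-\lambda|t|^2}$, where
$$B=\sigma^2(4\pi\theta)^{-d/2},\qquad\lambda=\tau+\frac1{4\theta},\qquad a_\vartheta=\sigma^2-B(\pi/\lambda)^{d/2}.$$
In this display $\pi$ is the usual constant. The map $\vartheta\mapsto(B,\lambda,a)$ is a homeomorphism of $(0,\infty)^3$, and $\vartheta_*$ corresponds to $(B_0,\lambda_0,V)$.

We work in the new coordinates, on a compact box containing a neighborhood of the image of $\Theta$. We choose $K_-$ and $G_+$ to be valid on this box. For $\vartheta=(B,\lambda,a)$, put
$$\vartheta'=(B_0,\lambda_0,a),\qquad\varrho(\vartheta)=|\log(B/B_0)|+L|\lambda-\lambda_0|.$$
We shall prove that, for every $\delta>0$,
$$\mathbb P\big(F(\vartheta)>F(\vartheta')\text{ for all }\vartheta\in\Theta\text{ with }\varrho(\vartheta)\ge\delta\big)\to1. \tag{D.1}$$

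This suffices. On $E_\Theta$, Theorem 3.1 gives $\hat a\to V$. So, apart from an event of vanishing probability, $\hat\vartheta'\in\Theta$ and $F(\hat\vartheta)\le F(\hat\vartheta')$. By (D.1),
$$\varrho(\hat\vartheta)\to0\quad\text{in probability on }E_\Theta, \tag{D.2}$$
and hence $\hat\vartheta\to\vartheta_*$. The last assertion of the theorem holds because $R\ne1$ almost surely.

**Step 1: the covariance matrices are far apart.** We show that if $\varrho(\vartheta)\ge\delta/2$, then at least $cL^d$ eigenvalues $\mu_i$ of $K_{\vartheta'}^{-1}K_\vartheta$ satisfy $|\log\mu_i|\ge c\delta$.

For $P\ne0$, let
$$m_\lambda(P)=\frac{\||t|P\|_\lambda^2}{\|P\|_\lambda^2}=-\partial_\lambda\log\|P\|_\lambda^2.$$
Let $\mathcal H$ be the real span of the $(it)^\alpha$ with $L/4\le|\alpha|\le L/2$. For $P\in\mathcal H$, $r\le1$ and $|t|^2\le rL$,
$$|P(t)|^2\le[P]^2\sum_{m\ge L/4}\frac{|t|^{2m}}{m!}\le C^Lr^{L/4}\|P\|_\lambda^2.$$
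For a small fixed $r$, this ball carries at most half of $\|P\|_\lambda^2$. Hence $m_\lambda\ge c_1L$ on $\mathcal H$, with $c_1=r/2$. By Lemma C.1(a), there is $s_1\in(0,1/2)$ such that $m_\lambda\le c_1L/4$ on $\mathcal L=\mathcal P_{\lfloor s_1L\rfloor}$. Both spaces have dimension at least $cL^d$.

Put $u_1=\log(B/B_0)$ and $u_2=L(\lambda-\lambda_0)$. Then
$$\log\frac{B\|P\|_\lambda^2}{B_0\|P\|_{\lambda_0}^2}=u_1-u_2\frac{\bar m(P)}L,$$
where $\bar m(P)$ is an average of $m_{\lambda'}(P)$ over $\lambda'$ between $\lambda_0$ and $\lambda$.

If $|u_1|\le c_1|u_2|/2$, this expression has constant sign on $\mathcal H$ and modulus at least $c_1|u_2|/2$. Otherwise it has constant sign on $\mathcal L$ and modulus at least $|u_1|/2$. In both cases the modulus is at least $c\varrho(\vartheta)$.

By Lemma C.1(b) and (e), $|w[P]|_{K_\vartheta}^2=(1+o(1))B\|P\|_\lambda^2$ uniformly on both spaces, and similarly for $\vartheta'$. The min-max principle gives the claim.

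**Step 2: Gaussian data.** Let $\zeta_0\sim N(0,I)$ be independent of $f$. Define $\tilde F(\vartheta)$ by (2.2), with $Y$ replaced by $\mathbf g+\sqrt a\,\zeta_0\sim N(0,K_{\vartheta'})$. If $\varrho(\vartheta)\ge\delta/2$, the formula for the Hellinger affinity and Step 1 give
$$\mathbb Ee^{-\{\tilde F(\vartheta)-\tilde F(\vartheta')\}/4}=\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{1/2}\le e^{-c_\delta L^d}$$
for some $c_\delta>0$.

Fix a small $\beta>0$. Take a grid with spacing $\beta$ in $\log B$ and $\log a$, and spacing $\beta/L$ in $\lambda$. It has $O(L)$ points. By Markov's inequality, with probability tending to one,
$$\tilde F(\vartheta_1)-\tilde F(\vartheta_1')\ge c_\delta L^d\quad\text{at all grid points with }\varrho(\vartheta_1)\ge\delta/2. \tag{D.3}$$

**Step 3: the distribution of the noise is immaterial.** Let $\zeta$ be either $\eta$ or $\sqrt{a_1}\,\zeta_0$, where $a_1$ is one of the finitely many grid values of $a$. In each case $\mathbb E\zeta\zeta^T$ is a bounded multiple of $I$. For $s\in(0,1)$, let $\Pi_\pm=\Pi_{\lfloor(1\pm s)L\rfloor}$. Write $K=G+aI$ for $K_\vartheta$, and set
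$$\zeta^\perp=(I-\Pi_+)\zeta,\qquad e=\Pi_+\zeta-G\zeta^\perp/a .$$
Since $\mathbf g+\zeta=(\mathbf g+e)+K\zeta^\perp/a$,
$$|\mathbf g+\zeta|_{K^{-1}}^2=|\mathbf g+e|_{K^{-1}}^2+\frac{2\mathbf g^T\zeta^\perp+|\zeta^\perp|^2}a-\frac{|\zeta^\perp|_G^2}{a^2}. \tag{D.4}$$
The middle term does not depend on $(B,\lambda)$.

We have $|G\zeta^\perp|_{K^{-1}}^2\le|\zeta^\perp|_G^2\le|\zeta^\perp|_{G_+}^2$. By Lemma C.1(b), the last quantity has mean at most $n^{-s+o(1)}$. By Lemma C.1(d),
$$\mathbb E|\Pi_+\zeta|_{K_-^{-1}}^2\le C\operatorname{tr}(\Pi_-K_-^{-1})+C\operatorname{rank}(\Pi_+-\Pi_-)\le n^{-s+o(1)}+CsL^d.$$
Let $s$ tend to zero slowly enough. Then, uniformly in $\vartheta$, the last term of (D.4) is $o_P(1)$ and $|e|_{K^{-1}}^2=o_P(L^d)$.

Put $Q(\vartheta)=|\mathbf g|_{K_\vartheta^{-1}}^2$ and $\ell(\vartheta)=\log\det(I+G_\vartheta/a)$. Then $|\mathbf g+e|_{K^{-1}}^2$ differs from $Q(\vartheta)$ by at most $\beta Q(\vartheta)+o_P(L^d)$. Therefore, uniformly in $\vartheta$ and in grid points $\vartheta_1$,
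$$F(\vartheta)-F(\vartheta')\ge\ell(\vartheta)-\ell(\vartheta')+(1-\beta)Q(\vartheta)-(1+\beta)Q(\vartheta')-o_P(L^d), \tag{D.5}$$
$$\tilde F(\vartheta_1)-\tilde F(\vartheta_1')\le\ell(\vartheta_1)-\ell(\vartheta_1')+(1+\beta)Q(\vartheta_1)-(1-\beta)Q(\vartheta_1')+o_P(L^d). \tag{D.6}$$

**Step 4: passing to the grid.** Given $\vartheta$ with $\varrho(\vartheta)\ge\delta$, choose a grid point $\vartheta_1$ with
$$\log(B_1/B),\ \log(a_1/a)\in[3\beta,4\beta],\qquad\lambda-\lambda_1\in[0,\beta/L].$$
For small $\beta$, we have $\varrho(\vartheta_1)\ge\delta/2$. We compare the terms of (D.5) and (D.6).

First, $K_{\vartheta_1}\ge e^{3\beta}K_\vartheta$, so $(1-\beta)Q(\vartheta)\ge(1+\beta)Q(\vartheta_1)$ for small $\beta$.

Second, $Q(\vartheta')\le e^{4\beta}Q(\vartheta_1')$ and $Q(\vartheta_1')\le CQ(\vartheta_0)$. By (C.1), the Gaussian quadratic form $Q(\vartheta_0)$ has mean at most $N_M+1$. Its variance is at most twice its mean, because $G_0\le K_0$. So $Q(\vartheta_0)\le CL^d$ with probability tending to one.

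Third, the derivatives of $\ell$ in $\log B$ and $\log a$ are $\pm\operatorname{tr}(K^{-1}G)=O(L^d)$. Its derivative in $\lambda$ is $-\operatorname{tr}(K^{-1}H)$, where $H$ has weight $B|t|^2e^{-\lambda|t|^2}$. Lemma C.1(a) and (b) give $H\le CL\,K$, so this derivative is $O(L^{d+1})$ by (C.1). Thus the $\ell$ terms in (D.5) and (D.6) differ by at most $C\beta L^d$.

Combining these bounds with (D.3), we obtain, with probability tending to one,
$$F(\vartheta)-F(\vartheta')\ge(c_\delta-C\beta)L^d-o_P(L^d),$$
uniformly over $\varrho(\vartheta)\ge\delta$. Neither $c_\delta$ nor $C$ depends on $\beta$. A small $\beta$ gives (D.1). ∎

## E Proof of Theorem 4.1

The $m$th term of (4.1) has standard deviation
$$B_0^{1/2}\frac{(\tau/2)^m}{m!}\big\||t|^{2m}\big\|_{\lambda_0}\le C(m+1)^C(\tau/\lambda_0)^m. \tag{E.1}$$
So the series almost surely converges locally uniformly in $\tau\in(0,\lambda_0)$.

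By (D.2), we may restrict attention to $\vartheta\in\Theta$ with $L|\lambda-\lambda_0|\le1$. Since $m_\lambda\le CL$ on $\mathcal P_M$, we have $\|W_M\|_{\lambda_0}\le C\|W_M\|_\lambda$ there. Lemma C.1(b) then gives $K_0\le CK_\vartheta$. Hence $Q(\vartheta)=O_P(L^d)$ uniformly on this set.

By Lemma C.2(d),
$$|w_\vartheta|^2\le Ce^{-cL},\qquad|w_\vartheta-w[P_\tau]|_{K_\vartheta}^2=J_\vartheta(w[P_\tau])-J_\vartheta(w_\vartheta)\le Ce^{-cL}.$$
With Lemma C.2(b), it follows that
$$|w_\vartheta^TY-w[P_\tau]^T\mathbf g|\le Ce^{-cL}\{Q(\vartheta)^{1/2}+|\Pi_M\eta|\}+n^{-1+o(1)}|\eta|=o_P(1)$$
uniformly.

For $m\le L/4$, Lemma C.1(b) and (e) show that $w[|t|^{2m}]^T\mathbf g-(-\Delta)^mg(0)$ has standard deviation at most $n^{-1}\||t|^{2m}\|_{\lambda_0}$. By linearity and (E.1), $w[P_\tau]^T\mathbf g$ differs by $o_P(1)$ from the partial sum of (4.1) over $m\le L/4$, uniformly in $\tau\le\tau_+$. Since $\hat\tau\to\tau_*<\lambda_0$ on $E_\Theta$, the convergence follows.

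The function $h$ of Appendix A is odd, so it contributes nothing to $f(0)$ or to $f_\tau(0)$. Hence $f_\tau(0)-f(0)$ is $\mathcal F$-measurable. For fixed $\tau\ne\tau_0$, it is normal with variance
$$\int\big(e^{(\tau-\tau_0)|t|^2/2}-1\big)^2S_0>0 .$$
Finally, $\tau_*$ is a function of $V$ that equals $\tau_0$ only at $V=a_0$. Lemma A.1 gives $\mathbb P(f_{\tau_*}(0)=f(0))=0$. ∎

## F Proof of Theorem 4.2

We first consider a fixed $\vartheta\in\Theta$ with $\tau>\tau_0$. Let $W$ correspond to $w_\vartheta$. By Lemma C.2(d), the set where $|1-b_\vartheta W|>1/2$ has $S_\vartheta$-mass at most $C_1L^{-\nu}$. For fixed $\delta>0$, the set $\{|t|^2\ge\delta L\}$ has mass at least $c(\delta L)^{-\nu}$. Choose $\delta$, independently of $\vartheta$, so that $c\delta^{-\nu}\ge2C_1$. Then
$$|b_0W|=e^{(\tau-\tau_0)|t|^2/2}|b_\vartheta W|\ge\tfrac12e^{\delta(\tau-\tau_0)L/2}$$
on a set of mass at least $C_1L^{-\nu}$.

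Since $S_0\ge cS_\vartheta$, the normal variable $w_\vartheta^T\mathbf g-f(0)$ has variance
$$\int|1-b_0W|^2S_0\ge cL^{-\nu}e^{\delta(\tau-\tau_0)L}.$$
Also $\mathbb E(w_\vartheta^T\eta)^2\le C$. Hence
$$\mathbb P\big(|w_\vartheta^TY-f(0)|\le2e^{\delta(\tau-\tau_0)L/3}\big)\to0. \tag{F.1}$$

*Proof of Statement (i).* The upper bound follows from Lemma C.2(b). For the lower bound, write
$$a_\vartheta=\sigma^2\int\big(1-e^{-\tau\phi^2|t|^2}\big)s(t)\,dt,$$
where $s$ is the Matérn spectral density with $\sigma^2=\phi=1$. All three partial derivatives are continuous and positive. Therefore $a_+-a_\vartheta\ge c|\vartheta-\vartheta_+|$, where $\vartheta_+$ is the upper corner of $\Theta$.

The event $\{V>a_+\}$ has positive probability by Lemma 2.1. On it, Lemma C.2(a) gives $\hat\vartheta-\vartheta_+=O_P(n^{-1/5})$. Lemma C.2(c) then gives $\hat f(0)-w_{\vartheta_+}^TY\to0$ in probability on this event. Apply (F.1) at $\vartheta_+$.

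*Proof of Statement (ii).* We index the weights by $\tau$. Let $T(s)$ be the value of $\tau$ with induced nugget $\operatorname{cl}(s)$. The map $T$ is Lipschitz, and $T(s)-\tau_0$ has the sign of $s-a_0$.

Put $\tau_n=T(V_n)$. Then $\tau_n\to\tau_\dagger$ almost surely. By Lemma C.2(a) and (c),
$$\hat\tau-\tau_n=O_P(n^{-1/5}),\qquad\hat f(0)-w_{\tau_n}^TY=o_P(1).$$

It remains to handle the dependence of $\tau_n$ on $f$. Define $D_n(\tau)=w_\tau^TY-f_{\min(\tau,\tau_0)}(0)$, where $f_{\tau_0}=f$. The decomposition in Appendix A gives
$$D_n(\tau)=\xi A_n(\tau)+B_n(\tau),\qquad A_n(\tau)=\sum_j(w_\tau)_j\,h(x_j+\epsilon_j),$$
with $A_n(\tau)$ and $B_n(\tau)$ both $\mathcal F$-measurable.

Suppose first that $\tau<\tau_0$ is fixed. Then
$$\mathbb EA_n(\tau)^2+\mathbb EB_n(\tau)^2=\mathbb ED_n(\tau)^2=\int e^{-(\tau_0-\tau)|t|^2}|1-b_\vartheta W|^2S_0+a_0|w_\tau|^2\le CJ_\vartheta(w_\tau)\to0 .$$
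For $\gamma>0$, apply Lemma A.1 to the events $\{|A_n(T(s))|+|B_n(T(s))|>\gamma\}$ for $s<a_0$, and to the empty event otherwise. It shows that $D_n(\tau_n)\to0$ in probability on $\{V<a_0\}$.

Since $f_\tau(0)$ is continuous in $\tau<\tau_0$, we get $\hat f(0)\to f_{\tau_\dagger}(0)$ on this event. The last paragraph of Appendix E shows that this limit almost surely differs from $f(0)$.

Now let $\tau>\tau_0$ be fixed. The mean of $A_n(\tau)$ is $\int Wb_0\psi S_0$. It is bounded, because $b_0\le Cb_\vartheta$ on the support of $\psi$ and $|w_\tau|_{K_\vartheta}\le C$. The variance of $A_n(\tau)$ is at most $C|w_\tau|^2\le C$. Together with (F.1), this shows that with probability tending to one,
$$|A_n(\tau)|\le L,\qquad|B_n(\tau)|\ge e^{\delta(\tau-\tau_0)L/3}.$$
By Lemma A.1, the probability that $V_n>a_0$ and these inequalities fail at $\tau_n$ tends to zero. Since $\tau_n\to\tau_\dagger>\tau_0$ on $\{V>a_0\}$, the claim follows with $c=\delta/4$. ∎

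## G Proofs of Propositions 3.1 and 4.1

*Proof of Proposition 3.1.* Parseval's identity for the Hermite expansion of $e\mapsto f(z+e)$ gives the classical formula
$$v(z)=\sum_{|\alpha|\ge1}\frac{\tau_0^{|\alpha|}}{\alpha!}\{\partial^\alpha g(z)\}^2 .$$
Let $m=\lfloor\sqrt{\log n}\rfloor$. The terms with $|\alpha|>m$ have total mean $\int\mathbb P\{\mathrm{Poisson}(\tau_0|t|^2)>m\}\,S_0(t)\,dt$. This does not depend on $z$ and tends to zero.

Let $g_M$ be the Taylor polynomial of $g$ at $0$ of degree $M$, and let $\mathbf g_M=(g_M(x_j))_j$. For $z\in\Omega$ and $|\alpha|\le m$, the Taylor remainder of $e^{iz\cdot t}$ gives
$$\mathbb E\{\partial^\alpha(g-g_M)(z)\}^2\le\frac{C^L(M+1)!}{\{(M+1-m)!\}^2}=n^{-3+o(1)}.$$

On $X$, the polynomial $\tilde g-g_M$ takes the values $\Pi_M(\eta+\mathbf g-\mathbf g_M)$. By Lemma C.1(d), its coefficient vector has mean squared norm at most $n^{-1+o(1)}$. Its derivatives of order at most $m$ are bounded on $\Omega$ by $M^mC^L=n^{o(1)}$ times that norm.

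Let $nU_n(\tilde\tau)$ denote the left side of (3.2). The preceding bounds give $U_n(\tau_0)\to V$ in probability. The right side of (3.2), divided by $n$, is $|(I-\Pi_M)Y|^2/n$, which also tends to $V>0$.

The polynomial $U_n$ has nonnegative coefficients and no constant term. So, with probability tending to one, (3.2) has a unique solution. Since $U_n(\tau)/\tau$ is nondecreasing, $\tilde\tau/\tau_0$ lies between $1$ and $U_n(\tilde\tau)/U_n(\tau_0)$. The latter ratio tends to $1$. ∎

*Proof of Proposition 4.1.* Statement (i) is Lemma C.2(d) at $\vartheta_0$.

For (ii), let $w$ be the KALEN weights at $\vartheta$, and let $w'=w[1]$. By Lemma C.1(b) and (e),
$$|w-w'|_{K_\vartheta}^2\le J_\vartheta^N(w')\le C^L/n .$$
The normal equations give $|(I-\Pi_M)w|\le n^{-1+o(1)}$, as in Lemma C.2(b). By (C.2), $\mathbb E\sup_\vartheta\{(w-w')^TY\}^2\le n^{-1+o(1)}$. Moreover,
$$\mathbb E\{w'^TY-g(0)\}^2=J_0^N(w')\le C^L/n.$$
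Finally, $y(0)-g(0)$ has variance $a_0$ and is centered given $(f,Y)$. ∎

## H Proof of Theorem 5.1

*Proof of Statement (i).* The first inequality is Cleveland's argument. Let $\Sigma$ and $\hat\Sigma$ be the true and working covariance matrices of $(f(0),-Y)$. The quadratic form of $\Sigma$ at $(s,w)$ is
$$\int\big\{|s-b_0W|^2+(1-|b_0|^2)|w|^2\big\}S_0 .$$
So both matrices are positive definite, and $\Sigma/A_1\le\hat\Sigma\le A_2\Sigma$.

Let $\mathbf e$ be the first coordinate vector. Then $(1,\hat w)=\hat\Sigma^{-1}\mathbf e/(\mathbf e^T\hat\Sigma^{-1}\mathbf e)$ and $\min J_0=1/(\mathbf e^T\Sigma^{-1}\mathbf e)$. With $u=\hat\Sigma^{-1/2}\mathbf e$ and $H=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$,
$$\frac{J_0(\hat w)}{\min J_0}=\frac{(u^THu)(u^TH^{-1}u)}{|u|^4}\le\frac{(\kappa+1)^2}{4\kappa}.$$
This is Kantorovich's inequality, since $H$ has condition number at most $\kappa$.

If $h_X\to0$, average a growing number of observations whose design points tend to $0$. Then $W\to1$ boundedly and $|w|\to0$. Hence $\limsup\min J_0\le\int|1-b_0|^2S_0$.

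*Proof of Statement (ii).* Take $\sigma_0=1$. We choose the correlation functions, then the noise, and then the domain. All $L^2$ spaces below are the real Hilbert spaces of functions with $U(-t)=\overline{U(t)}$.

**The correlation functions.** Let $s_\omega$ be the spectral density of $e^{-\omega|z|}$, and put
$$S_0=\frac{s_1+\kappa s_\omega}{1+\kappa},\qquad\hat S=\frac{s_1+\kappa^2s_\omega}{1+\kappa^2}.$$
Then (5.1) holds with $A_1A_2=\kappa$.

For a real even $u\ne0$, let $\gamma(u)u$ be the projection of $1$ onto $u$ in $L^2(\hat S)$. Put $\mathcal E(u)=\int(1-\gamma(u)u)^2S_0$. Take $u=\kappa$ on $|t|\le\sqrt\omega$ and $u=-1$ elsewhere. As $\omega\to\infty$,
$$\int uS_0\to0,\qquad\int u^2S_0\to\kappa,\qquad\gamma(u)\to\frac{1-\kappa}{2\kappa}.$$
Therefore
$$\mathcal E(u)\to1+\frac{(\kappa-1)^2}{4\kappa}=\frac{(\kappa+1)^2}{4\kappa}.$$
Fix a large $\omega$.

For real even $k\in C_c^\infty(\mathbb R)$, write $\check k(t)=\int e^{izt}k(z)\,dz$. The functions $t^4\check k$ are dense among the real even elements of $L^2(S_0)$. Indeed, any even function in $C_c^\infty(\mathbb R\setminus\{0\})$ is $t^4$ times a Schwartz function, and $C_c^\infty$ is dense in the Schwartz space. We may thus replace $u$ by some $u=t^4\check k$ with
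$$\mathcal E(u)>\frac{(\kappa+1)^2}{4\kappa}-\frac\delta2 .$$

**The noise.** Let $p_1$ be the density of the difference of two independent $\mathrm{Gamma}(3/4,1)$ variables. Its characteristic function $(1+t^2)^{-3/4}$ is positive and integrable. So $p_1$ is continuous and $p_1(0)>0$. With $c_0=p_1(0)/(2\sup|k'''|)$, set
$$p(z)=\Lambda^{-1}\{p_1(z/\Lambda)+c_0k'''(z)\}.$$
For large $\Lambda$, this is a continuous probability density with mean zero and finite variance. Its characteristic function is
$$b_0(t)=(1+\Lambda^2t^2)^{-3/4}+ic_0\Lambda^{-1}t^3\check k(t).$$

Let $\Lambda\to\infty$. Dominated convergence gives $\int|1-b_0|^2S_0\to1$ and
$$c_0^{-1}\Lambda\,it\,b_0\to-u\quad\text{in }L^2(\hat S).$$
The function $\Lambda^{1/2}b_0$ has squared norm tending to $2\hat S(0)>0$, and it tends to zero for $t\ne0$. So it tends to zero weakly.

It follows that the $L^2(\hat S)$-projection $U_0$ of $1$ onto $\operatorname{span}\{b_0,itb_0\}$ converges to $\gamma(u)u$. Fix $\Lambda$ so large that $\int|1-b_0|^2S_0\le1+\delta$ and
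$$\int|1-U_0|^2S_0>\frac{(\kappa+1)^2}{4\kappa}-\delta. \tag{H.1}$$

**The domain.** The weight $|b_0|^2\hat S$ is bounded above and below by positive multiples of $(1+t^2)^{-5/2}$. Let $\mathcal M_r$ be the closed span of $\{e^{izt}:|z|\le r\}$ in $L^2(|b_0|^2\hat S)$. It contains $1$ and $it=\lim_{z\to0}(e^{izt}-1)/z$.

Every element of $\mathcal M_r$ is the Fourier transform of a distribution supported in $[-r,r]$. An element of all the $\mathcal M_r$ is therefore a polynomial. It has degree at most one, because $\int t^4(1+t^2)^{-5/2}dt=\infty$. Thus
$$\bigcap_{r>0}\mathcal M_r=\operatorname{span}\{1,it\}.$$
The $L^2(\hat S)$-projection $U_r$ of $1$ onto $b_0\mathcal M_r$ consequently tends to $U_0$ as $r\downarrow0$. Fix $r$ so small that (H.1) holds for $U_r$, and take $\Omega=[-r,r]$.

**The infill limit.** With $\hat a=\int(1-|b_0|^2)\hat S>0$, the working criterion is
$$\hat J(w)=\int|1-U_r|^2\hat S+\int|b_0W-U_r|^2\hat S+\hat a|w|^2 .$$
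Suppose $h_X\to0$. By local averaging as in (i), every finite combination of the $e^{izt}$, $z\in\Omega$, is a bounded pointwise limit of functions $W$ with $|w|\to0$. Hence $\min\hat J\to\int|1-U_r|^2\hat S$.

For the minimizer, this forces $|\hat w|\to0$ and $b_0\hat W\to U_r$ in $L^2(\hat S)$, and hence also in $L^2(S_0)$. Therefore $J_0(\hat w)\to\int|1-U_r|^2S_0$, which proves (ii). ∎
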